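# Strategyproof Budgeted Influence Maximization for Many Competing Advertisers

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that places seeds for competing advertisers has to rely on the budgets they report. Under the usual greedy placement, an advertiser can gain by reporting less, because its report also moves the seeds of its rivals. Borodin, Braverman, Lucier and Oren gave a strategyproof constant-factor mechanism for two advertisers whose budgets count seeds. Their work leaves open the general model with many advertisers, and the case where seeds have different costs.

In this paper, we resolve both cases together, with a budget understood as an upper limit on spending. We give a polynomial-time mechanism without payments that is strategyproof in expectation and approximates the optimal total influence within an absolute constant. It allows any number of advertisers, arbitrary seed costs, and a matroid constraint such as disjointness of the seed sets. Its constraints follow the multi-product formulation of Du, Liang, Balcan and Song. For uniform costs, a simpler mechanism is strategyproof for every outcome of its coins. Its ratio is 60, or 8 when seed sets may overlap. In the latter case each demand can be met in full with probability $1-\varepsilon$ at ratio $O(1/\varepsilon)$, and we show that some such slack is necessary for mechanisms that observe only the total influence.

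## 1 Introduction

In viral marketing, the owner of a social network (the host) chooses initial adopters on behalf of advertisers. Most algorithms for this task treat the budgets as given and maximize the total number of adoptions. A host that runs many campaigns at once has further difficulties:

- **Competition:** a seed given to one advertiser can take adopters away from another.
- **Private budgets:** an advertiser will understate its budget if this increases its own influence.
- **Seed costs:** users have different prices, so each budget is a knapsack constraint.
- **User limits:** a user can promote only a few products, often just one.

Our goal is a mechanism that handles all four, with an approximation ratio that does not depend on the number $k$ of advertisers.

On the incentive side, the closest work is Borodin et al. (2013), whose model of competition we adopt. For two advertisers they obtain a strategyproof 2-approximation. With disjoint seed sets they obtain a 3-approximation, if the two advertisers are interchangeable. For $k\ge3$ they obtain $e/(e-1)$ under two further assumptions: the total influence does not depend on who owns which seed, and no advertiser cares how the other seeds are divided among its rivals. All these results are for budgets that count seeds. For the general model we know of no earlier ratio better than the trivial $O(k)$. Goyal and Kearns (2012) study equilibria when advertisers pick their own seeds, and Singer (2012) studies private costs of the seeds.

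Our setting differs from that of Borodin et al. in one requirement. They give each advertiser *exactly* as many seeds as it reports. With non-uniform costs a budget generally cannot be spent exactly, and we require only that it is not exceeded. Section 4.1 examines this difference for uniform costs.

On the optimization side, our constraints follow Du et al. (2013), who treat non-competing products with known budgets. They use the density thresholds of Badanidiyuru and Vondrák (2014), and observe that budgets on disjoint groups can be accounted for separately: an exhausted budget certifies a gain for its own product, and the other products carry on. We make a similar separation and give every advertiser its own greedy run. A reported budget then decides only where that advertiser stops in a list computed without its report. Later algorithms for several advertisers (Aslay et al., 2017; Lakhotia and Kempe, 2019; Han et al., 2021) also take the budgets as known.

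We borrow several other ideas. Learning prices from participants who are then not served goes back to Goldberg et al. (2001). Running a greedy algorithm on a sample, and the style of argument in Claim 3, come from secretary problems (Korula and Pál, 2009; Ma et al., 2013). Admitting an element only when it is worth a multiple of what it displaces is a streaming technique (Chakrabarti and Kale, 2014). Withholding value to obtain truthfulness appears in Lavi and Swamy (2005) and Cole et al. (2013). Our trials resemble the eating procedure of Bogomolnaia and Moulin (2001).

Our contributions are as follows.

- For **arbitrary costs**, any $k$ and any matroid constraint, we give a polynomial-time $O(1)$-approximation that is exactly strategyproof in expectation (Theorem 3). The main new device is a sequence of trial rounds, which protects an advertiser when a larger budget forces its seeds to be replaced. The constant is large and we have not optimized it.
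- For **uniform costs**, we give a universally strategyproof 60-approximation. The ratio is 8 if there is no user constraint (Theorem 1). No symmetry among the advertisers is needed.
- For **exact demands**, we prove that no strategyproof mechanism that observes only the total influence has a constant ratio (Theorem 2). We do not resolve the case of exact demands with access to the individual influences.

Section 2 states the problem, Section 3 the mechanisms, and Section 4 the guarantees. The appendix contains all proofs.

## 2 Problem Formulation

There are $k$ advertisers and a set $V$ of $n$ users. The ground set is $Z=[k]\times V$, and choosing the pair $(i,v)$ makes $v$ a seed of advertiser $i$. Let $Z_i=\{i\}\times V$. For any set function $h$ we write $h(X\mid Y)=h(X\cup Y)-h(Y)$.

### 2.1 Competition

An allocation $S\subseteq Z$ gives advertiser $i$ the influence $f_i(S)\ge 0$. We assume two properties.

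- **Submodular total:** $f=\sum_i f_i$ is monotone and submodular, and $f(\emptyset)=0$.
- **Adverse competition:** $f_i(S\cup\{z\})\le f_i(S)$ whenever $z\notin Z_i$.

It follows that $f_i(S)=0$ if $S\cap Z_i=\emptyset$. Since $f_i=f-\sum_{l\ne i}f_l$, adding a pair of $Z_i$ never decreases $f_i$. The individual $f_i$ need not be submodular. We assume exact value oracles with rational outputs.

### 2.2 User Constraints

The allocation must be independent in a matroid on $Z$, given by an independence oracle. Pairs that are dependent on their own are deleted in advance. Partition matroids express disjoint seed sets and, more generally, a limit on the number of products per user. The free matroid imposes no constraint.

### 2.3 Budget Constraints

Each pair $z$ has a public cost $c(z)>0$, and advertiser $i$ has a private budget $B_i$. An independent set $S$ is *feasible* if $c(S\cap Z_i)\le B_i$ for all $i$. In the **uniform cost** case all pairs in $Z_i$ cost the same. We may then take $c\equiv1$ and $B_i\in\{0,\dots,n\}$.

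### 2.4 Overall Problem Formulation

A mechanism maps reported budgets to a random feasible allocation $S$. It is an *$\alpha$-approximation* if $\mathbb E f(S)\ge \mathrm{OPT}/\alpha$ for all reports, where $\mathrm{OPT}$ is the largest value of $f$ on a feasible set.

As in Borodin et al., an advertiser can understate its budget but cannot commit money it does not have. So a mechanism is *strategyproof in expectation* if $\mathbb E f_i(S)$ is non-decreasing in $B_i$, for every $i$ and all reports of the others. It is *universally strategyproof* if this holds for every fixed outcome of its coins.

## 3 Algorithm

**Requests and prices.** A *request* $(z,w)$ consists of a pair $z\in Z$ and a weight $w\ge0$. For a finite set $C$ of requests, $f(C)$ and $c(C)$ refer to the underlying set of pairs. Let $C_\theta$ be the set of pairs requested in $C$ with weight greater than $\theta$, and define

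$$
\Phi(C)=\int_0^\infty \operatorname{rank}(C_\theta)\,d\theta,\qquad
\pi(z\mid C)=\int_0^\infty \mathbf 1[z\in \operatorname{span}(C_\theta)]\,d\theta .
$$

We call $\pi(z\mid C)$ the *price* of $z$. For disjoint seed sets it is the largest weight with which the user in $z$ has been requested. The *net gain* of $z$ is $\Delta(z\mid C)=f(z\mid C)-\pi(z\mid C)$. The pair $z$ is *eligible* for $C$ if it does not occur in $C$ and $f(z\mid C)\ge3\pi(z\mid C)$.

**Bundles.** A *bundle* of advertiser $i$ over a request set $M$ is built from $A=\emptyset$ by repeating the following step: take a pair $z\in Z_i$ eligible for $M\cup A$, and append the request $(z,f(z\mid M\cup A))$ to $A$. The *gain* of the bundle is $g(A)=\Phi(A\mid M)$. It is *affordable* if $c(A)\le B_i$.

Given at most one bundle per advertiser, the procedure $\mathrm{Select}$ scans their requests by decreasing weight. Ties are broken by advertiser, and then by position in the bundle. A request is kept if the kept pairs remain independent. All other ties below are broken by fixed rules that ignore the budgets.

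**Scouts.** Both mechanisms designate some advertisers as *scouts*, who receive no seeds. Each advertiser $i$, in the order $1,\dots,k$, produces a request set $C_i$ from bundles over

$$M_i=\bigcup\{C_l : l<i,\ l\text{ is a scout}\}.$$

> **Algorithm 1: Uniform Cost** (parameter $p\in(0,1)$)
> 1. Independently, mark each advertiser as served with probability $p$, and as a scout otherwise.
> 2. For $i=1,\dots,k$, build one bundle $C_i$ over $M_i$, always appending an eligible pair of largest marginal value $f(z\mid M_i\cup C_i)$. Stop after $B_i$ pairs, or when none is eligible.
> 3. Output $\mathrm{Select}$ applied to the bundles of the served advertisers.

For general costs, each advertiser gets a menu of bundles.

> **Algorithm 2: Density Threshold Menu** (advertiser $i$, request set $M_i$)
> 1. For each $\kappa\in\{c(z):z\in Z_i\}$, build a bundle $A$ over $M_i$ from pairs of cost at most $\kappa$. Always append an eligible pair of largest density $\Delta(z\mid M_i\cup A)/c(z)$, until none is left.
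> 2. The *candidates* are the nonempty prefixes of these bundles, together with all one-request bundles.
> 3. Scan the candidates by increasing cost. Keep a candidate if its gain is positive and at least 8 times the gain of the last one kept, if any.
> 4. Output the kept bundles $A_i^1,A_i^2,\dots$ in this order.

A menu has at most $n^2+n$ bundles. Put $J=n^2+n+1$ and $A_i^0=\emptyset$.

**Trials.** An *entry* is an advertiser together with a bundle from its menu. For $j\in[J]$ and a set $P$ of entries of distinct advertisers, $\mathrm{Trial}_j(P)$ is a deterministic process on the time interval $[0,1]$:

- An entry with bundle $A$ has the *quota* $2^{-j}g(A)/3$.
- At time $\tau$, the allocation $S(\tau)$ is $\mathrm{Select}$ applied to the entries that have not yet reached their quotas. Advertiser $i$ accumulates influence at rate $f_i(S(\tau))$.
- An entry *succeeds* if it reaches its quota by time 1, and *fails* otherwise.

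> **Algorithm 3: General Costs**
> 1. **Roles.** Independently, each advertiser is a scout with probability $1/2$, a member of round $j\in[J]$ with probability $p_j=2^{-j}/18$, and idle otherwise.
> 2. **Menus.** For $i=1,\dots,k$, run Algorithm 2. Let $C_i$ be the union of the affordable menu bundles.
> 3. **Entries.** For $j=J,J-1,\dots,1$, form a set $P_j$ of entries as follows. Say that $(i,A)$ *passes* round $j'$ if it succeeds in $\mathrm{Trial}_{j'}(P_{j'}\cup\{(i,A)\})$. Each member of round $j$ enters with its last affordable menu bundle that passes all rounds $j'>j$. If it has none, it does not enter.
> 4. **Promises.** For each $i$, repeat Steps 2 and 3 with $i$ made idle and all other roles unchanged. Call this the *run without $i$*. For $0\le j\le J$, let $s_j(i)$ be the largest index of an affordable menu bundle of $i$ that passes all rounds $j'>j$ of that run, or $0$ if there is none. Let $j^*(i)$ be the least $j\ge1$ with $s_j(i)=s_{j-1}(i)$.
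> 5. **Amounts.** Choose round $j\in[J]$ with probability $2^{-j}$. With the remaining probability, output $\emptyset$. If $i$ is a member of round $j$ and $j^*(i)=j$, set $a_i=4^j\,g(A_i^{s_0(i)})/24$. Otherwise set $a_i=0$.
> 6. **Delivery.** Replay the schedule $S(\tau)$ of $\mathrm{Trial}_j(P_j)$, deleting all seeds of $i$ from the moment $i$ has accumulated $a_i$ in the replay. Output the allocation of the replay at a uniformly random time.

**Remark 1:** The index $j^*(i)$ exists, because $s_0(i)\le\dots\le s_J(i)$ are $J+1$ integers in $\{0,\dots,J-1\}$.

**Remark 2:** Algorithm 3 runs $O(k^2J^2)$ trials. Each trial, and the replay, is piecewise constant with $O(k)$ pieces. The breakpoints solve a triangular linear system in the oracle values and quotas, so they have polynomial bit length. Hence the mechanism runs in polynomial time, given coins with rational biases.

## 4 Theoretical Guarantees

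We treat uniform costs first. Two of the claims proved there are reused for general costs.

### 4.1 Uniform Cost

**Intuition.** A report can backfire only through its effect on rivals. In Algorithm 1 the rivals' bundles depend only on their own reports and on those of the scouts, who have nothing to lose. The served advertisers do not coordinate, so they may duplicate one another. However, anything requested many times is likely to be requested early by a scout, after which its marginal value falls or its price rises.

**Theorem 1.** *For uniform costs, Algorithm 1 is universally strategyproof and queries only the total influence $f$.*

*(a) With $p=1/5$, it is a 60-approximation for every matroid.*

*(b) For the free matroid, it is a $\frac{2}{p(1-p)}$-approximation, and every served advertiser $i$ receives exactly $B_i$ seeds.*

In (b), $p=1/2$ gives ratio 8. The choice $p=1-\varepsilon$ meets each demand in full with probability at least $1-\varepsilon$.

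**Analysis.** Strategyproofness comes from the decreasing order of the weights within a bundle.

**Claim 1.** *Fix the roles in Algorithm 1. If a served advertiser raises its report, it loses no seed and no rival gains one.*

Next, one density threshold $\rho_i$ per advertiser bounds the optimum. This resembles the separate accounting of Du et al.

**Claim 2.** *Suppose that for each $i$ there are a bundle $G_i$ over $M_i$ and a number $\rho_i\ge0$ such that*

$$
f(z\mid M_i\cup G_i)\le 3\pi(z\mid M_i\cup G_i)+\rho_i\,c(z)\quad\text{for all } z\in Z_i \text{ with } c(z)\le B_i. \tag{1}
$$

*If a request set $X$ contains every $M_i\cup G_i$, then $\mathrm{OPT}\le f(X)+3\Phi(X)+\sum_i\rho_iB_i$.*

To measure duplication, let $N$ be the set of served advertisers in Algorithm 1, or the members of one round in Algorithm 3. Each advertiser is in $N$ with some probability $p$ and is a scout with some probability $q$. Put $H=f+\Phi$ and

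$$
Y_i=\bigcup\{C_l:l<i,\ l\in N\},\qquad D_i=H(C_i\mid M_i)-H(C_i\mid M_i\cup Y_i)\ge0 .
$$

**Claim 3.** *(a) Let $T\subseteq N$, and let $A_i\subseteq C_i$ be a bundle over $M_i$ for each $i\in T$. The result $S$ of $\mathrm{Select}$ on these bundles satisfies $f(S)\ge\sum_{i\in T}(g(A_i)-D_i)$.*

*(b)* $\displaystyle \mathbb E\sum_{i\in N}D_i\le\frac{p^2}{p+q}\sum_i\mathbb E\,H(C_i\mid M_i)$.

The served gain is thus of order $p$, while the loss is of order $p^2$. This gives Theorem 1.

Algorithm 1 sometimes leaves a demand unmet. For mechanisms of its kind, that cannot be avoided.

**Theorem 2.** *Consider uniform costs and the free matroid. Suppose a mechanism is strategyproof in expectation, always gives advertiser $i$ exactly $B_i$ seeds, and depends on $f_1,\dots,f_k$ only through $f$. Then its ratio is $\Omega(\log k/\log\log k)$ for infinitely many $k$, whatever its running time.*

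### 4.2 General Case

**Intuition.** Suppose all costs lie between 1 and 2, and the dearer users are far more valuable. As a budget grows from 1 to 2, a good mechanism has to keep *replacing* the advertiser's single seed. The new seed may lose all its adopters to a rival, so no analogue of Claim 1 is available.

Instead, we promise each advertiser a fixed fraction of the gain of its best affordable bundle that passes every round. This promise is monotone in the budget. The difficulty is to keep it, because a member of round $j$ must choose its bundle without seeing round $j$, and the choice may fail there.

Look at the choices the advertiser would make in rounds $1,2,\dots$. If those for rounds $1,\dots,j-1$ all fail, then its choice for round $j$ lies at least $j-1$ places above the promised bundle in the menu. That choice is worth at least $8^{j-1}$ times as much. This offsets the three factors of $2^{-j}$ lost in round $j$: the chance of being a member, the chance that the round is chosen, and the quota.

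**Theorem 3.** *For any number of advertisers, any positive costs and any matroid, Algorithm 3 runs in polynomial time, outputs a feasible allocation $S$, and is strategyproof in expectation. Moreover,*

$$\mathbb E f(S)\ \ge\ \mathrm{OPT}/71280 .$$

**Analysis.** Let $r_i$ be the gain of the last affordable bundle in the menu of $i$, or $0$ if there is none. Let $R=\sum_i\mathbb E\,r_i$. First, we apply Claim 2, distinguishing for each advertiser whether its budget is exhausted.

**Claim 4.** $\mathrm{OPT}\le55R$.

Second, every promise is kept exactly.

**Claim 5.** *Conditioned on the roles of all other advertisers, $\mathbb E f_i(S)=g(A_i^{s_0(i)})/432$.*

Third, the promises are large. An entry that fails is present throughout its trial. If the failing entries had a large total gain, the trial would produce more influence than all the quotas together.

**Claim 6.** $\sum_i\mathbb E\,g(A_i^{s_0(i)})\ge R/3$.

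The three claims give the ratio $55\cdot432\cdot3=71280$.

## 5 Conclusion

We showed that a host facing any number of competing advertisers can remove the incentive to understate budgets at a constant loss in total influence, under arbitrary seed costs and a matroid constraint. The constant for general costs is large, and that mechanism needs exact influence values. For exact demands, Theorem 2 shows that a constant-factor mechanism would have to examine how influence is divided among the advertisers. Whether one exists remains open.

## A Complete Proofs

We first collect basic facts about requests. Write $w(K)$ for the total weight of a request set $K$.

**Lemma 1.**

*(a) $f$ and $\Phi$ are monotone submodular functions of request sets, and vanish on $\emptyset$. The price $\pi(z\mid C)$ is non-decreasing in $C$. If $C\subseteq C'$ and $z$ is eligible for $C'$, then $z$ is eligible for $C$, with marginal value and net gain at least as large.*

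*(b) If $O\subseteq Z$ is independent, then $\sum_{z\in O}\pi(z\mid C)\le\Phi(C)$.*

*(c) If $\mathrm{Select}$ scans $C$ and keeps $K$, then $w(K)=\Phi(C)$.*

*(d) Let $A$ be a bundle over $M$. Then $g(A)$ is the sum of the net gains of its pairs when they were appended, and $f(A\mid M)=w(A)\le\frac32g(A)$. Every $K\subseteq A$ satisfies $f(K\mid M)\ge w(K)$.*

*Proof.* (a) The map from $C$ to its set of pairs preserves unions, and so does $C\mapsto C_\theta$. Composing a monotone submodular function with such a map keeps it monotone and submodular, as does integrating over $\theta$. Spans grow with $C$, so prices rise while marginal values fall.

(b) For every $\theta$ we have $|O\cap\operatorname{span}(C_\theta)|\le\operatorname{rank}(C_\theta)$. Integrate over $\theta$.

(c) For every $\theta$, the set $K_\theta$ is a basis of $C_\theta$. Integrate over $\theta$.

(d) The values of $\theta$ with $z\in\operatorname{span}(C_\theta)$ form an initial interval of length $\pi(z\mid C)$. So adding $(z,w)$ to $C$ raises $\Phi$ by $\max\{0,w-\pi(z\mid C)\}$. For an appended pair this is its net gain, which is at least $2w/3$ by eligibility. The weights telescope to $f(A\mid M)$. The last statement follows from submodularity, by adding the requests of $K$ in bundle order. ∎

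### A.1 Uniform Cost

**Proof of Claim 1.** Let a served advertiser $i$ raise its report by one. No set $M_l$ changes, so no rival's bundle changes. The bundle $C_i$ acquires at most one new request $x$. By Lemma 1(a) the weights in $C_i$ are non-increasing, so $\mathrm{Select}$ scans $x$ after all other requests of $i$.

A request is kept exactly when its pair is not spanned by the pairs scanned before it. Hence the old requests of $i$ are unaffected, and a rival's request can only change from kept to dropped. ∎

**Proof of Claim 2.** Let $O$ be an optimal allocation. By monotonicity, submodularity, (1) and Lemma 1(a),

$$
f(O)\le f(X)+\sum_i\sum_{z\in O\cap Z_i}f(z\mid M_i\cup G_i)\le f(X)+3\sum_{z\in O}\pi(z\mid X)+\sum_i\rho_iB_i .
$$

Now apply Lemma 1(b). ∎

**Proof of Claim 3.** (a) For $h\in\{f,\Phi\}$ define

$$
I_i^h(X)=h(X\mid M_i)-h(X\mid M_i\cup Y_i)=h(Y_i\mid M_i)-h(Y_i\mid M_i\cup X).
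$$

The second form shows that $I_i^h$ is non-decreasing in $X$. Also $D_i=I_i^f(C_i)+I_i^\Phi(C_i)$.

Let $K_i\subseteq A_i$ be the kept requests of $i$. The bundles of earlier advertisers in $T$ lie in $Y_i$. So by submodularity and Lemma 1(d),

$$
f(S)\ge\sum_{i\in T}f(K_i\mid M_i\cup Y_i)\ge\sum_{i\in T}\big(w(K_i)-I_i^f(C_i)\big).
$$

In the same way, using Lemma 1(c),

$$
\sum_{i\in T}w(K_i)=\Phi\Big(\bigcup_{i\in T}A_i\Big)\ge\sum_{i\in T}\Phi(A_i\mid M_i\cup Y_i)\ge\sum_{i\in T}\big(g(A_i)-I_i^\Phi(C_i)\big).
$$

Combining the two inequalities proves (a).

(b) Let $Q$ be the set of scouts. Telescoping and monotonicity give

$$
\sum_{i\in Q}H(C_i\mid M_i)=H(M_{k+1})\le H(M_{k+1}\cup Y_{k+1})=\sum_{i\in Q\cup N}\big(H(C_i\mid M_i)-D_i\big).
$$

Therefore $\sum_{i\in Q\cup N}D_i\le\sum_{i\in N}H(C_i\mid M_i)$. The sets $M_i$, $Y_i$ and $C_i$ are determined by the roles of advertisers $1,\dots,i-1$, so they are independent of the role of $i$. Taking expectations,

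$$(p+q)\sum_i\mathbb E D_i\le p\sum_i\mathbb E H(C_i\mid M_i).$$

Finally, $\mathbb E\sum_{i\in N}D_i=p\sum_i\mathbb E D_i$. ∎

**Proof of Theorem 1.** A scout has influence 0 whatever it reports. By Claim 1 and Section 2.1, the influence of a served advertiser is non-decreasing in its report. So the mechanism is universally strategyproof.

Take $G_i=C_i$ and $X=\bigcup_iC_i$. If $|C_i|=B_i\ge1$, let $\rho_i$ be the last weight in $C_i$. Otherwise let $\rho_i=0$. We check (1), which is vacuous if $B_i=0$.

- A pair that occurs in $C_i$ has marginal value 0.
- Any other ineligible pair has marginal value below three times its price.
- If a pair is still eligible, then the budget is exhausted, and the marginal value of the pair is at most $\rho_i$ by the greedy rule.

Since the weights are non-increasing, $\rho_iB_i\le w(C_i)$. By submodularity, $f(X)\le\sum_iw(C_i)$ and $\Phi(X)\le\sum_ig(C_i)$.

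(a) Let $\Gamma=\sum_i\mathbb E\,g(C_i)$. Claim 2 and Lemma 1(d) give $\mathrm{OPT}\le(\frac32+3+\frac32)\Gamma=6\Gamma$. We have $H(C_i\mid M_i)\le\frac52g(C_i)$, so Claim 3 with $p+q=1$ gives

$$\mathbb E f(S)\ge p\Gamma-\tfrac52p^2\Gamma .$$

For $p=1/5$ this is $\Gamma/10\ge\mathrm{OPT}/60$.

(b) In the free matroid, a pair that has not been requested has price 0 and is eligible. Hence $|C_i|=B_i$, and $\mathrm{Select}$ keeps every request. Also, (1) holds without the price term, so the proof of Claim 2 gives $\mathrm{OPT}\le2\sum_iw(C_i)$.

By submodularity, $f(S)\ge\sum_{i\in N}f(C_i\mid C_1\cup\dots\cup C_{i-1})$. The $i$-th marginal here is independent of the role of $i$. Thus

$$
\mathbb E f(S)\ge p\,\mathbb E f(X)\ge p\,\mathbb E f(M_{k+1})=p(1-p)\sum_i\mathbb E\,w(C_i)\ge\frac{p(1-p)}2\,\mathrm{OPT}. \qquad\blacksquare
$$

**Proof of Theorem 2.** Fix $d\ge2$, and put $m=d^2$, $K=m^d$ and $\Lambda=m^2K$.

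*The instance.* There are $m^2$ disjoint markets. Each market has $K$ advertisers, indexed by $y\in[m]^d$. It also has a *cell* of $K$ users for each $(a,x)\in[d]\times[m]$. A user in cell $(a,x)$ is *covered* if it is a seed of some advertiser $y$ of the same market with $y_a=x$. Let

$$f(S)=\#\{\text{covered users}\}+\Lambda\cdot\mathbf 1[S\ne\emptyset].$$

This function is monotone and submodular, and $k=m^2K=d^{2d+4}$. All reports below are $1$ or $K$.

*The mechanism can barely react to a report.* Fix an advertiser $i$ and a pair $z\notin Z_i$, and divide $f$ among the advertisers as follows. Credit each covered user to the first advertiser that covers it. Order $Z$ with $z$ first, then $Z_i$, then the rest, and credit $\Lambda$ to the owner of the first pair of $S$ in this order. This division satisfies adverse competition.

Advertiser $i$ always has a seed, so it is credited $\Lambda$ exactly when $z\notin S$. Its credit for covered users lies in $[0,K]$. By strategyproofness, raising $B_i$ from $1$ to $K$ increases $\Pr[z\in S]$ by at most $K/\Lambda$. The mechanism does not see the division, so this bound holds for all $i$ and all $z\notin Z_i$ at once.

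*Random reports.* In each market independently, choose a uniform direction $a\in[d]$ and a uniform line in that direction. Such a line consists of $m$ points of $[m]^d$ that agree outside coordinate $a$. The advertisers on the line report $K$, and the others report $1$. Each $y$ on the line could cover its own cell $(a,y_a)$, so $\mathrm{OPT}\ge m^3K$.

Fix one market, and condition on the reports in the other markets. The advertisers reporting $1$ cover at most $K$ users. The $d-1$ cells shared by the line contain $(d-1)K$ users. It remains to count the seeds that each $y$ on the line receives in its own cell.

Let $\nu(y,a)$ be the expected number of seeds of $y$ in cell $(a,y_a)$ when $y$ is the only advertiser in this market to report $K$. Then $\sum_a\nu(y,a)\le K$. Raising the other $m-1$ reports on the line one at a time adds at most $K\cdot mK/\Lambda=K/m$ to this number. For a uniform point $y$ of the random line, $(y,a)$ is uniform on $[m]^d\times[d]$. So the expected number of covered users in the market is at most

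$$K+(d-1)K+m\Big(\frac Kd+\frac Km\Big)=(2d+1)K .$$

Summing over the markets and adding $\Lambda$ gives $\mathbb E f(S)\le m^2(2d+2)K$. For some reports the ratio is therefore at least $d^2/(2d+2)=\Omega(\log k/\log\log k)$. ∎

### A.2 Non-uniform Cost

The affordable menu bundles form a prefix of the menu. Step 3 of Algorithm 2 therefore gives

$$
g(A)\le8r_i\ \text{ for every affordable candidate }A,\qquad \sum_{s:\ c(A_i^s)\le B_i}g(A_i^s)\le\tfrac87r_i . \tag{2}
$$

By submodularity and Lemma 1(d), it follows that

$$
\Phi(C_i\mid M_i)\le\tfrac87r_i,\qquad f(C_i\mid M_i)\le\tfrac{12}7r_i . \tag{3}
$$

The menu of $i$, and hence $r_i$, is independent of the role of $i$.

**Proof of Claim 4.** For each $i$ we find $G_i$ and $\rho_i$ that satisfy (1), with $g(G_i)\le8r_i$ and $\rho_iB_i\le16r_i$. If no pair of $Z_i$ costs at most $B_i$, take $G_i=\emptyset$ and $\rho_i=0$. Otherwise consider the bundle built in Step 1 of Algorithm 2 for the largest $\kappa\le B_i$. As before, only pairs that are eligible for $M_i\cup G_i$ could violate (1).

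*Case 1: the whole bundle is affordable.* Let $G_i$ be this bundle and let $\rho_i=0$. No pair of cost at most $B_i$ is still eligible, so (1) holds. By (2), $g(G_i)\le 8r_i$.

*Case 2: the budget is exhausted.* Let $G_i$ be the longest affordable prefix, let $z^*$ be the next pair, and put $\rho_i=\Delta(z^*\mid M_i\cup G_i)/c(z^*)$. Again $g(G_i)\le8r_i$. Every eligible pair of cost at most $B_i$ has density at most $\rho_i$, which gives (1).

By Lemma 1(a), $z^*$ was available at each earlier step with density at least $\rho_i$. So every pair of $G_i$ had density at least $\rho_i$ when it was appended. Also, $z^*$ alone is an affordable candidate, with gain $\Delta(z^*\mid M_i)$. By (2),

$$
\rho_iB_i\le\rho_i\big(c(G_i)+c(z^*)\big)\le g(G_i)+\Delta(z^*\mid M_i)\le16r_i .
$$

Now let $X=M_{k+1}\cup\bigcup_iG_i$, and let $Q$ be the set of scouts. For $h=f+3\Phi$, submodularity, (3) and Lemma 1(d) give

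$$
h(X)\le\sum_{i\in Q}h(C_i\mid M_i)+\sum_ih(G_i\mid M_i)\le\frac{36}7\sum_{i\in Q}r_i+36\sum_ir_i .
$$

Apply Claim 2 and take expectations: $\mathrm{OPT}\le(\frac{18}7+36+16)R\le55R$. ∎

The next lemma relates the actual run to the run without $i$.

**Lemma 2.** *Fix the roles of all advertisers other than $i$, and suppose $i$ is a member of round $j$. If $s_j(i)\ge1$, then $i$ enters with $A_i^{s_j(i)}$. This entry succeeds in $\mathrm{Trial}_j(P_j)$ if and only if it passes round $j$ of the run without $i$.*

*Proof.* The two runs have the same scouts, and hence the same menus. A member's entry depends only on its own menu and report, and on the entries of higher rounds. By downward induction, the runs have the same entries in every round $j'>j$, and the same entries of other advertisers in round $j$. Both statements now follow from the definitions. ∎

**Proof of Claim 5.** Fix the roles of the other advertisers. This determines the run without $i$, and so determines $s_j=s_j(i)$ and $j^*=j^*(i)$. Put $g_0=g(A_i^{s_0})$.

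Whenever $a_i=0$, advertiser $i$ has no seeds in the replay and its influence is 0. This proves the claim if $s_0=0$, so assume $s_0\ge1$. Then $a_i>0$ exactly when $i$ is a member of round $j^*$ and that round is chosen. This event has probability $p_{j^*}2^{-j^*}=4^{-j^*}/18$. Suppose it occurs.

By the definition of $j^*$,

$$s_0<s_1<\dots<s_{j^*-1}=s_{j^*}.$$

The equality shows that $A_i^{s_{j^*}}$ passes round $j^*$. By Lemma 2, $i$ reaches its quota in $\mathrm{Trial}_{j^*}(P_{j^*})$. The strict inequalities give $s_{j^*}\ge s_0+j^*-1$, so this quota is

$$
\frac{2^{-j^*}}3\,g(A_i^{s_{j^*}})\ \ge\ \frac{2^{-j^*}}3\,8^{j^*-1}g_0=\frac{4^{j^*}}{24}\,g_0=a_i .
$$

Until $i$ is deleted from the replay, it has the same seeds as in the trial, and its rivals have subsets of theirs. By adverse competition it accumulates influence at least as fast as in the trial. It therefore reaches $a_i$ by time 1, and accumulates nothing afterwards. Its expected influence at a uniformly random time is exactly $a_i$. Multiplying by $4^{-j^*}/18$ gives $g_0/432$. ∎

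**Proof of Claim 6.** Fix a round $j$, with member set $N$. Let $\varphi_j$ be the total gain of the entries that fail in $\mathrm{Trial}_j(P_j)$.

These entries are present throughout the trial. By Claim 3(a), $f(S(\tau))\ge\varphi_j-\sum_{i\in N}D_i$ at every time $\tau$. On the other hand, $\int_0^1f(S(\tau))\,d\tau$ is the total influence accumulated by the entries, and no entry accumulates more than its quota. Hence

$$\varphi_j\le\frac{2^{-j}}3\sum_{i\in N}r_i+\sum_{i\in N}D_i .$$

By (3), $H(C_i\mid M_i)\le\frac{20}7r_i\le3r_i$. So Claim 3(b), with $p=p_j$ and $q=\frac12$, gives $\mathbb E\sum_{i\in N}D_i\le6p_j^2R$. Since $6p_j=2^{-j}/3$,

$$\mathbb E\varphi_j\le\tfrac23\,2^{-j}p_jR. \tag{4}$$

Let $F_{ij}$ be the event that $r_i>0$ and that, in the run without $i$, the last affordable menu bundle of $i$ passes all rounds $j'>j$ but does not pass round $j$. Both $F_{ij}$ and $r_i$ are determined by the roles of the other advertisers. If $F_{ij}$ occurs and $i$ is a member of round $j$, then by Lemma 2 it contributes $r_i$ to $\varphi_j$. Thus

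$$p_j\sum_i\mathbb E\big[r_i\mathbf 1_{F_{ij}}\big]\le\mathbb E\varphi_j .$$

Together with (4), this gives $\sum_j\sum_i\mathbb E[r_i\mathbf 1_{F_{ij}}]\le\frac23R$. If none of $F_{i1},\dots,F_{iJ}$ occurs, then $g(A_i^{s_0(i)})=r_i$. Therefore $\sum_i\mathbb E\,g(A_i^{s_0(i)})\ge R-\frac23R=R/3$. ∎

**Proof of Theorem 3.** The running time was bounded in Remark 2. The output is a subset of a result of $\mathrm{Select}$, so it is independent. Each advertiser's seeds lie in one affordable bundle, so all budgets are respected.

Fix $i$, together with the reports and roles of all other advertisers. The menu of $i$ does not depend on $B_i$, and neither do the entries in the run without $i$. So the set of menu bundles that pass all $J$ rounds of that run does not depend on $B_i$. The bundle $A_i^{s_0(i)}$ is the last affordable one in this set, or $\emptyset$ if there is none. Its gain is therefore non-decreasing in $B_i$. By Claim 5, and averaging over the roles, $\mathbb E f_i(S)$ is non-decreasing in $B_i$.

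Finally, Claims 5, 6 and 4 give

$$
\mathbb E f(S)=\frac1{432}\sum_i\mathbb E\,g(A_i^{s_0(i)})\ \ge\ \frac R{1296}\ \ge\ \frac{\mathrm{OPT}}{71280}. \qquad\blacksquare
$$
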